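# Deterministic Memory Logarithmic in the Horizon Imitates Stochastic Memory in Every Finite POMDP

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) has to act on a summary of its past, and a finite state machine is the simplest model of such a summary. The machine may update its state deterministically or at random. Random updates can save memory [4, 6], and with finite memory their effect cannot always be reproduced exactly by random actions [9]. This raises the question of how many deterministic memory states are needed to match the *return* of $k$ stochastic ones.

The best general answer I know of is due to Ivanov [5, Lemma 4.1]. With rewards bounded by $R$, discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, a loss of at most $\epsilon$ is possible with

$$k'=\frac{k}{\ln(1/\gamma)}\,\ln\frac{RH}{\epsilon}\;\approx\; kH\ln\frac{RH}{\epsilon}$$

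states. The construction stores the time step, which costs the factor $H$. Related work often gives the agent this clock for free [8, 10]. For the long-run average reward, finite deterministic memory is known to be nearly optimal [1], but that result gives no size bound and its error is measured per step.

This work removes the factor $H$. I show in Theorem 4.1 that in every finite POMDP

$$k'=C^k\left(1+\ln\frac{RH}{\epsilon}\right)$$

states suffice, where $C$ does not depend on $\gamma$, $\epsilon$, the rewards or the agent. For a given POMDP, $k$ and $\epsilon$, the cost falls from order $H\log H$ to order $\log H$, with no mixing or observability assumption. Counter examples show that order $\log H$ is necessary already for $k=2$, and that any such bound must be exponential in $k$. When the observations or the policy are noisy, the dependence on $k$ becomes linear (Theorem 3.3).

Two ingredients are classical. Postponing a hidden random choice by conditioning is Kuhn's construction [7], applied to finite memory in [9]. Making all but a few random choices pure is the Shapley–Folkman argument [11], in the spirit of purification [2]. I alternate these two operations, which is enough whenever trajectories are unpredictable. The main new step handles predictable trajectories: the agent is modified so that the timing of its actions reveals its memory state.

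## 2 Background

### 2.1 POMDPs and Words

A POMDP has finite sets $S,A,O$ of states, actions and observations, transition probabilities $P(s'|s,a)$, expected rewards with $|r(s,a)|\le R$, and a discount factor $\gamma\in(0,1)$. The observation is a function $\Phi(s)$ of the state. Random or action-dependent observations are covered by including the latest observation in the state, and termination by an absorbing state.

I call $(S,A,O,P,\Phi)$ the *dynamics*. Let $n=|S|$ and let $p$ be the smallest positive transition probability. Constants in $O(\cdot)$ depend only on $n,|A|,|O|$ and $p$. Vectors carry the maximum norm and matrices the induced norm. Throughout, $0<\epsilon\le R$ and

$$\Lambda=1+\ln(RH/\epsilon).$$

A *letter* is a pair $x=(o,a)$, and a partial trajectory is a *word* of letters. Put

$$E_x(s,s')=\mathbb 1[\Phi(s)=o]\,P(s'|s,a),\qquad r_x(s)=\mathbb 1[\Phi(s)=o]\,r(s,a).$$

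For a word $h$, let $E_h$ be the product of the matrices of its letters. Then $(E_h\mathbf 1)(s)$ is the probability that playing the actions of $h$ from $s$ produces the observations of $h$.

### 2.2 Agents With Memory

As in [5], an agent has a set $M$ of $k$ memory states, a policy $\pi(a|m,o)$ and a memory function $\mu(m'|m,a,o)$. Its memory is *deterministic* if every $\mu(\cdot|m,a,o)$ is a point mass. The policy may be stochastic in either case.

Let $K_x(m,m')=\pi(a|m,o)\mu(m'|m,a,o)$ and extend this to words by products. From $(s,m)$, the probability of producing $h$ and arriving at $(s',m')$ is $E_h(s,s')K_h(m,m')$. The *value* $V_m\in\mathbb R^n$ lists the expected returns from memory state $m$, one for each starting state. It satisfies $\|V_m\|\le RH$.

## 3 Delayed Sampling Trees

An agent does not have to sample its next memory state immediately. It can act on the conditional distribution of that state for a while, and then let the trajectory decide the outcome.

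### 3.1 Construction

For a distribution $\beta$ on $M$, written as a row vector, define

$$V_\beta=\sum_m\beta(m)V_m,\qquad \pi_\beta(a|o)=\sum_m\beta(m)\pi(a|m,o),\qquad \beta^x=\frac{\beta K_x}{\pi_\beta(a|o)}.$$

Averaging the Bellman equations gives

$$V_\beta=\sum_{x=(o,a)}\pi_\beta(a|o)\,\big(r_x+\gamma E_xV_{\beta^x}\big),\tag{1}$$

where letters with $\pi_\beta(a|o)=0$ are omitted.

Consider a finite tree whose nodes are words. Each internal node carries a policy, and each leaf $f$ carries a distribution $\beta_f$ on $M$. A leaf is *pure* if $\beta_f$ is a point mass and *mixed* otherwise. The *value* of the tree is the vector of expected returns obtained by playing from the root to a leaf $f$ and then receiving $V_{\beta_f}$. If $q_f$ is the product of the action probabilities along $f$, the leaves contribute

$$\sum_f\gamma^{|f|}q_fE_fV_{\beta_f}.\tag{2}$$

To *expand* a leaf $f$ carrying $\beta$, give it the policy $\pi_\beta$ and children $fx$ carrying $\beta^x$. By (1), the value does not change. A tree for $m$ starts as a single leaf carrying the point mass at $m$, so its value is $V_m$.

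### 3.2 Rounding

**Lemma 3.1.** *Let $\beta_f$ be finitely many distributions on a finite set and let $G_f$ be linear maps into $\mathbb R^n$. There are distributions $\beta'_f$, each supported within the support of $\beta_f$, such that $\sum_fG_f\beta'_f=\sum_fG_f\beta_f$ and at most $n$ of them are not point masses.*

*Proof.* The families with the required supports and sum form a nonempty polytope. It is given by nonnegativity, one normalization equation for each $f$, and $n$ further equations. A vertex has no more positive coordinates than there are equations. Each $f$ uses at least one, so at most $n$ use more than one. □

Applying the lemma to (2) is called *rounding*. It preserves the value of the tree, keeps pure leaves pure, and leaves at most $n$ mixed leaves.

### 3.3 Trees and Memory

**Lemma 3.2.** *Suppose every $m\in M$ has a tree with an expanded root, value $V_m$, and at most $n$ mixed leaves, each satisfying $\gamma^{|f|}q_f\|E_f\mathbf 1\|\le\delta$. Then there is an agent with deterministic memory whose memory states are the internal nodes and whose value $\hat V_m$ at the root for $m$ satisfies $\|\hat V_m-V_m\|\le 2nRH^2\delta$.*

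*Proof.* Replace each mixed leaf by an arbitrary pure one. This changes the value of a tree by at most $2nRH\delta$. The new agent walks down the trees, and a step into a leaf carrying $m'$ takes it to the root for $m'$. Every leaf has depth at least one, so

$$\max_m\|\hat V_m-V_m\|\le 2nRH\delta+\gamma\max_m\|\hat V_m-V_m\|.\qquad\square$$

### 3.4 Noisy Observations or Actions

**Theorem 3.3.** *Let $0<\rho<1$. Suppose that after any state and action each next observation has probability at most $\rho$, or that $\pi(a|m,o)\le\rho$ always. Then an agent with deterministic memory of size at most*

$$k\left(1+n\left\lceil\frac{\ln(2nRH^2/\epsilon)}{\ln(1/(\gamma\rho))}\right\rceil\right)$$

*has, for each $m$, a memory state whose value is within $\epsilon$ of $V_m$.*

*Proof.* Let $t$ be the ceiling in the statement. For each $m$, expand the root and round. Then, $t$ times, expand every mixed leaf and round. This creates at most $1+nt$ internal nodes. A leaf that is still mixed has depth $t+1$, so under either hypothesis its probability is at most $\rho^t$. Apply Lemma 3.2 with $\delta=(\gamma\rho)^t$. □

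## 4 Deterministic Memory of Logarithmic Size

**Theorem 4.1.** *For all finite dynamics there is a constant $C$, depending only on $n,|A|,|O|$ and $p$, with the following property. Take any rewards bounded by $R$, any $\gamma\in(0,1)$, any $0<\epsilon\le R$ and any agent with $k$ stochastic memory states. There is an agent with at most*

$$C^k\left(1+\ln\frac{R}{\epsilon(1-\gamma)}\right)$$

*deterministic memory states which has, for each $m\in M$, a memory state whose value is within $\epsilon$ of $V_m$.*

The guarantee holds from all starting states at once, so it holds for every initial distribution. If the original agent draws its first memory state at random, we start from the best $m$.

Without noise, a mixed leaf can keep a large probability for a very long time. I first show that the original agent produces such words only in periodic patterns. I then modify the agent so that a late choice to leave a pattern reveals its memory state, and finally apply Section 3 to the modified agent.

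### 4.1 Likely Words

Let $\nu=nk$. A word is *likely* if the original agent produces it with probability greater than $1/2$ from some pair $(s,m)$.

**Lemma 4.2.** *For each likely word $u$ of length $3\nu$ there are a nonempty word $w$ of length $2^{O(k)}$, a nonnegative matrix $\Pi$, and numbers $B\ge1$ and $\lambda>0$ with $2^nB\sqrt\lambda\le1/4$, such that:*

*(a) every likely word extending $u$ is a prefix of $uwww\cdots$;*

*(b) $\Pi E_w=E_w\Pi=\Pi^2=\Pi$ and $\|E_w-\Pi\|\le\lambda$;*

*(c) $K_w^j\le B^jK_w^t$ entrywise whenever $k^2\le t\le j$.*

*Proof.* **Periodicity.** Let $h$ be likely, with length at least $3\nu$. By the Markov property its suffixes are likely. Among the suffixes obtained by deleting $0,1,\dots,\nu$ letters, two are likely from the same pair $(s,m)$. The corresponding events intersect, so the shorter suffix is a prefix of the longer. Hence, after its first $\nu$ letters, $h$ has a period of at most $\nu$.

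Apply this to $u$ and let $w_0$ be its last full period. The Fine–Wilf theorem [3] implies that sequences with periods $i$ and $j$ coincide if they agree on $i+j$ consecutive terms. The periodic part of any likely extension of $u$ agrees with that of $uw_0w_0\cdots$ on $2\nu$ letters. So (a) holds for any power $w$ of $w_0$.

**Convergence.** Complete $E_{w_0}$ to a stochastic matrix $G$ by adding an absorbing state. Its positive entries are sums of probabilities of paths of length at most $\nu$, so they are at least $p^\nu$. Choose $\omega=\omega(n)$ such that the $\omega$-th power of every Boolean matrix of order $n+1$ is idempotent. The support of $G^\omega$ is then transitive, and its positive entries are at least $\kappa=p^{\omega\nu}$.

Under $G^\omega$, every state therefore enters a recurrent class in one step with probability at least $\kappa$, and all entries within such a class are at least $\kappa$. So the powers of $G^\omega$ converge. Allowing $i$ steps to enter a class and $i$ steps to mix there shows that $G^{2\omega i}$ is within $4(1-\kappa)^i$ of the limit. Let $\Pi$ be the $S\times S$ block of that limit. For some $i=2^{O(k)}$, the word $w_1=w_0^{2\omega i}$ satisfies

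$$\|E_{w_1}-\Pi\|\le\lambda_0:=(2^{n+2}k)^{-2}.$$

Let $g=\operatorname{lcm}(1,\dots,k)=2^{O(k)}$, and set $w=w_1^g$, $\lambda=\lambda_0^g$ and $B=k^g$. Then $B\sqrt\lambda\le2^{-n-2}$. The identities in (b) hold because $\Pi$ is the limit of the powers of $E_{w_1}$, and the bound holds because $E_w-\Pi=(E_{w_1}-\Pi)^g$.

**Domination.** An entry of $K_w^j=K_{w_1}^{gj}$ is a sum of the weights of at most $k^{gj}$ walks on $M$. If $j>t\ge k^2$, such a walk contains $kg$ consecutive pieces of $k$ edges, and each piece contains a cycle. At least $g$ of these cycles have the same length $c\le k$. Deleting $g/c$ of them shortens the walk by exactly $g$ and does not lower its weight. Repeating this bounds the weight of each walk by the corresponding entry of $K_w^t$. □

We will need one consequence of (b). Since $\Pi E_w^j\mathbf 1=\Pi\mathbf 1$ for all $j$:

> (∗) From any state in the support of a row of $\Pi$, repeating the actions of $w$ produces the observations of $www\cdots$ with probability one.

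### 4.2 Announcing the Memory State

Fix $u$ and $w$ as above, and identify $M$ with $\{0,\dots,k-1\}$. Number the copies of $w$ in $www\cdots$ as *blocks* $0,1,2,\dots$. The first letter of a trajectory that differs from this sequence is its *departure*. It is an *action departure* if the observation was the expected one, and an *observation departure* otherwise.

A *tail strategy* is a randomized, history-dependent way of acting until the departure. At that point it names a *label* $m'\in M$ and receives the continuation value $V_{m'}$. The original agent started from $m$ is a tail strategy with value $V_m$. A tail strategy may also enter the *loop*, which repeats the actions of $w$ forever and ignores observations. Put

$$b=k^2+n+8k,\qquad J=2b.$$

**Lemma 4.3.** *For each $m$ and each integer $L\ge J$, there is a tail strategy that enters the loop if $L+k$ blocks pass without a departure and has these properties:*

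1. *Its value is within $2RH\lambda^L$ of $V_m$.*
2. *An action departure in block $j\ge J$ always has label $j\bmod k$.*
3. *Suppose a word ends with a departure in a block $j<J$ and has probability $q$ from $(s,m)$ under the original agent. Then its probability from $s$ is now at most $\frac54q+\frac18$.*

*Proof.* Write $\Gamma=\gamma^{|w|}$, $F=\Gamma E_w$ and $Q=\Gamma(E_w-\Pi)$. By (b), $\|Q\|\le\lambda$, $\Pi F=\Gamma\Pi$, and $F^id=Q^id$ whenever $\Pi d=0$.

**Step 1: plans and flows.** A *rule* $e$ describes one block of deterministic behavior. For each position and observation it gives an action, together with a label if the resulting letter is a departure. A rule is *passing* if it answers the observations of $w$ with the actions of $w$. Otherwise it is *stopping*, and $\ell(e)$ denotes the label of its first action departure. Let $v_e\in\mathbb R^n$ be the expected discounted reward in one block under $e$, including the continuation value at a departure.

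A *plan* $e_0e_1\cdots$ is either an infinite sequence of passing rules, or a finite sequence of passing rules followed by one stopping rule. The *flow* of a random plan is the array $y_j(e)=\Pr(e_j=e)$. It satisfies

$$\sum_ey_0(e)=1,\qquad\sum_ey_{j+1}(e)=\sum_{e\text{ passing}}y_j(e).\tag{3}$$

Conversely, every nonnegative solution of (3) is a flow: until the plan stops, draw rule $j$ in proportion to $y_j$. The value of the random plan is

$$\operatorname{val}(y)=\sum_{j,e}y_j(e)F^jv_e.$$

The probability from $s$ of a word $h$ departing in block $j$ is $(E_h\mathbf 1)(s)$ times the sum of $y_j(e)$ over the rules consistent with that block of $h$.

The original agent is a random plan. Feed it the expected observations, and at each position draw an action and a next memory state for every possible observation. Record these in the rule and continue from the draw for the expected observation. Positions after an action departure are filled in a fixed way. The resulting flow is

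$$y_j(e)=\sum_{m'}K_w^j(m,m')\,\theta(m',e),$$

where $\theta(m',e)$ is the probability of recording $e$ in a block begun at $m'$. Thus $\operatorname{val}(y)=V_m$, and (c) gives

$$y_j(e)\le B^jy_t(e)\qquad(k^2\le t\le j).\tag{4}$$

By (∗), $\Pi v_e$ is the same vector $v_*$ for all passing rules. So the value of a plan that stops in block $j$ with rule $e$ has image

$$\frac{1-\Gamma^j}{1-\Gamma}\,v_*+\Gamma^j\,\Pi v_e\tag{5}$$

under $\Pi$. This is affine in $\Gamma^j$. For infinite plans, and for passing rules followed by the loop, (5) holds with $\Gamma^j$ replaced by $0$.

**Step 2: moving the late stops.** Let $\sigma=e_0\cdots e_j$ stop in block $j\ge J$. Let $j^+$ be the least index at least $j$ that is congruent to $\ell(e_j)$ modulo $k$, and let $j^-=j^+-8k$. Form two plans:

- $\sigma^-$ keeps the first $j^-$ rules and then uses $e_j$.
- $\sigma^+$ inserts $j^+-j$ extra copies of $e_{j-1}$ before $e_j$.

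Choose $\alpha$ so that $\alpha\Gamma^{j^-}+(1-\alpha)\Gamma^{j^+}=\Gamma^j$. Then

$$0\le\alpha=\frac{\sum_{j\le i<j^+}\Gamma^i}{\sum_{j^-\le i<j^+}\Gamma^i}\le\frac18.$$

Writing $[\sigma]$ for the flow of a single plan, put

$$D_\sigma=\alpha[\sigma^-]+(1-\alpha)[\sigma^+]-[\sigma].$$

Its entries lie in $[-1,1]$. They vanish outside blocks $j^-,\dots,j^+$, and they involve only rules among $e_{j-8k},\dots,e_j$. Note that $j^-\ge b$. Both $D_\sigma$ and its translates to other nonnegative blocks satisfy the homogeneous version of (3). Finally, $\operatorname{val}(D_\sigma)=F^{j^-}d_\sigma$, where $d_\sigma$ is the value of the translate starting at block $0$. By (5) and the choice of $\alpha$, we have $\Pi d_\sigma=0$.

**Step 3: restoring the value in early blocks.** Let $N=j^--k^2$. The eigenvalues of $Q/\lambda$ lie in the closed unit disc, so the coefficients of its characteristic polynomial have absolute sum at most $2^n$. Reducing successive powers by the Cayley–Hamilton theorem multiplies the absolute sum of the coefficients by at most $2^n$ each time. Hence

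$$Q^N=\sum_{i=0}^{n-1}c_iQ^i,\qquad\sum_i|c_i|\le2^{nN}\lambda^{N-n}\le(2^n\sqrt\lambda)^j,$$

where the last step uses $N\le j$ and $N-n\ge j-b\ge j/2$.

Let $D'_\sigma$ be the sum over $i$ of $c_i$ times the translate of $D_\sigma$ starting at block $k^2+i$. It is supported on blocks $k^2,\dots,b-1$. Since $\Pi d_\sigma=0$,

$$\operatorname{val}(D'_\sigma)=\sum_ic_iQ^{k^2+i}d_\sigma=Q^{j^-}d_\sigma=\operatorname{val}(D_\sigma).$$

Set $D_\sigma=D'_\sigma=0$ for all other plans. With $\sigma$ the random plan of the original agent, define

$$y'=y+\mathbb E[D_\sigma]-\mathbb E[D'_\sigma].$$

Then $y'$ satisfies (3) and has value $V_m$.

We check that $y'$ is nonnegative. In blocks $t\ge b$ it equals $y+\mathbb E[D_\sigma]$, which is the flow of a random plan. In blocks $t<k^2$ it equals $y$. For $k^2\le t<b$, a union bound and (4) give

$$|y'_t(e)-y_t(e)|\le\sum_{j\ge J}(2^n\sqrt\lambda)^j\sum_{i=j-8k}^jy_i(e)\le y_t(e)\sum_{j\ge J}(8k+1)4^{-j}\le\tfrac14\,y_t(e).\tag{6}$$

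So $y'$ is a flow, and it has property 2 by construction. Property 3 follows from (6) in blocks before $b$. In blocks $b\le t<J$ the plan $\sigma^+$ agrees with $\sigma$, so the positive entries of $y'_t-y_t$ sum to at most $1/8$. This gives property 3 there as well.

**Step 4: truncation.** Draw a plan with flow $y'$. Suppose it stops in block $j\ge L+k$, and take $j'\in[L,L+k)$ congruent to $j$ modulo $k$. With probability $\Gamma^{j-j'}$, keep its first $j'$ rules and then use its stopping rule. Otherwise keep its first $L+k$ rules and enter the loop. Infinite plans also enter the loop after $L+k$ rules.

Properties 2 and 3 are preserved. The first $L$ rules are unchanged, so the value changes by $F^Ld$ with $\|d\|\le2RH$. By (5), $\Pi d=0$. Therefore $\|F^Ld\|=\|Q^Ld\|\le2RH\lambda^L$. □

### 4.3 An Intermediate Agent

Set $L=J+\lceil\log_2(4RH^2/\epsilon)\rceil=O(k^2+\Lambda)$. A *round* begun with label $m$ runs the original agent from $m$ for $3\nu$ steps, producing a word $u$ and a memory state $m'$. If $u$ is not likely, the round ends with label $m'$. Otherwise it continues with the tail strategy of Lemma 4.3 for $u$ and $m'$, until that strategy names a label or enters the loop.

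The word alone determines when a round ends. Call a round *short* if it ends before $J$ blocks are completed. Rounds have three properties.

**(R1)** *Each short round word has probability at most $3/4$ from every state and label.* By (a), such a word is not likely. Averaging property 3 over the state and memory state reached after $u$ gives the bound $\frac54\cdot\frac12+\frac18$.

**(R2)** *A round word with an observation departure in block $j\ge1$ has probability at most $2^{-j}$, however actions are chosen.* Write it as $uw^jf$. By (∗), $\Pi E_f\mathbf 1=0$, so
$$\|E_uE_w^jE_f\mathbf 1\|\le\|E_w^j-\Pi\|\le\lambda^j.$$

**(R3)** *After an action departure in block $j\ge J$, the label is determined by the word.* This is property 2.

We now build an agent $\mathcal B$ that plays one round after another. Its memory states are the states of the loops and the pairs $(m,h)$, where $m$ began the current round and $h$ is the word of that round so far. It draws each action from its conditional distribution given $m$, $h$ and the current observation. At the end of a round it draws the next label from its conditional distribution given $m$ and the whole word. These conditional distributions do not depend on the hidden state, because the factor $E_h$ cancels. Pairs containing an action of conditional probability zero are discarded.

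For each $m$, the value of a round followed by $V$ depends on the label distributions through a sum of the form (2). Apply Lemma 3.1 to these distributions and use the rounded ones in $\mathcal B$. This preserves that value and (R1)–(R3). Afterwards **at most $nk$ memory states of $\mathcal B$ have a random update**.

There are $2^{O(k)}$ words $u$, and each is followed by at most $L+k$ blocks. So $\mathcal B$ has $2^{O(k)}\Lambda$ memory states. Let $W_m$ be its value at the start of a round with label $m$. Property 1 gives

$$\max_m\|W_m-V_m\|\le2RH\lambda^L+\gamma\max_m\|W_m-V_m\|,$$

and therefore

$$\max_m\|W_m-V_m\|\le\epsilon/2.\tag{7}$$

### 4.4 Removing the Remaining Random Updates

*Proof of Theorem 4.1.* We build the trees of Section 3 for $\mathcal B$. For each of its memory states, expand the root and apply rounding. At most $nk$ of these trees have mixed leaves, and those leaves lie at the start of a round.

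Divide each round into *segments*. The first segment lasts until the round ends or $J$ blocks are completed. Each later segment lasts until the round ends or one more block is completed. In one *stage*, expand every mixed leaf and its descendants through one segment, and then apply rounding. At every node, the distribution is either supported on pairs $(m,h)$ with a common $h$ or is a point mass on a loop state. A stage adds at most

$$n\,(|O||A|)^{3\nu}\big(3\nu+J\max_u|w|\big)=2^{O(k)}$$

internal nodes to a tree.

Let $f$ be a leaf that is mixed after $i$ stages. It consists of one letter followed by $i$ segments, and its ancestors at the ends of segments were all mixed. Hence $f$ never enters a loop. By (R3), it also contains no action departure in a block $j\ge J$.

Every completed round after the first letter of $f$ is thus of one of two kinds. We bound its probability conditional on everything before it.

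- It is short and occupies one segment. Within a segment the tree acts exactly as $\mathcal B$ started from a distribution on labels. By (R1), its probability is at most $3/4$.
- It ends with an observation departure in a block $j\ge J$ and occupies $j-J+2\le j$ segments. By (R2), its probability is at most $2^{-j}$.

In both cases we gain a factor of $3/4$ or smaller per segment. An unfinished final round occupies at most $L+k$ segments. So $f$ has probability at most $(3/4)^{i-L-k}$ from every state.

Take $i=L+k+\lceil\log_{4/3}(4nRH^2/\epsilon)\rceil=O(k^2+\Lambda)$. Lemma 3.2 gives an agent with deterministic memory whose values are within $\epsilon/2$ of those of $\mathcal B$. By (7), it is within $\epsilon$ of the original agent. Its size is at most

$$2^{O(k)}\Lambda+nk\cdot i\cdot2^{O(k)}\le C^k\Lambda.\qquad\square$$

## 5 Limits of Deterministic Memory

The counter examples in this section establish three claims. In all of them, the agent with deterministic memory may use a stochastic policy.

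- The logarithmic dependence on $H$ is optimal, even for one fixed POMDP and $k=2$.
- A bound that is polynomial in $\Lambda$ and uniform over rewards must be exponential in $k$, even for fixed dynamics.
- The constant $C$ must depend on the transition probabilities.

### 5.1 Hidden Timers - Horizon

This example uses Erlang's familiar device of waiting in two stages, which makes very short waits rare.

**Proposition 5.1.** *There is a four-state POMDP with $R=1$ in which, for every $H\ge32$, matching a certain 2-state stochastic memory within $\epsilon=1$ requires $k'\ge\frac13\log_2H-6$.*

*Proof.* There is one observation. The states are *cold*, *ready*, *won* and *lost*, and the start is *cold*. The action *wait* moves *cold* to *ready* with probability $1/2$ and otherwise changes nothing. The action *go* moves *cold* to *lost* and *ready* to *won*. These last two states are absorbing. The reward is $1$ per step in *won* and $0$ elsewhere.

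If the agent waits $T$ steps before going, its return is $H\,\mathbb E[\gamma^{T+1}(1-2^{-T})]$. Its *loss*, meaning $H$ minus its return, satisfies

$$\max\big\{H\,\mathbb E[1-\gamma^{T+1}],\;H\,\mathbb E[2^{-T}]\big\}\le\text{loss}\le\mathbb E[T+1]+H\,\mathbb E[2^{-T}].$$

Let $\eta=H^{-1/3}$. In its first memory state the stochastic agent waits and moves to the second with probability $\eta$. In the second it goes with probability $\eta$. Then $\mathbb E[T+1]=2/\eta$ and $\mathbb E[2^{-T}]\le2\eta^2$, so its loss is at most $4H^{1/3}$.

A deterministic memory with $k'$ states follows a fixed sequence while waiting. Let $\theta$ be the largest probability of going along that sequence. It occurs within the first $k'$ steps, so $\Pr(T<k')\ge\theta$. Also, $T$ stochastically dominates a geometric waiting time with parameter $\theta$. Hence

$$\text{loss}\ge H\theta2^{-k'}\qquad\text{and}\qquad\text{loss}\ge\frac1{1/H+\theta}.$$

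Matching the stochastic agent within $1$ requires a loss of at most $5H^{1/3}$. For $H\ge32$ the second inequality then gives $\theta\ge H^{-1/3}/10$, and the first gives $2^{k'}\ge H^{1/3}/50$. □

### 5.2 Timing Rare Events - Memory Size

Hellman and Cover [4] separated stochastic from deterministic memory by hypothesis testing. The next example follows that idea, with fixed dynamics in which the rewards lead the agent to make the informative events rare.

**Proposition 5.2.** *There are fixed dynamics such that, for every even $k\ge18$, some rewards, $\gamma$ and $\epsilon$ with $\Lambda=O(k)$ force $k'\ge2^{k/2-3}$.*

*Proof.* Let $\tau=k/2-1$ and $\xi=2^{-\tau}$. The hidden state holds a uniformly random type $i\in\{1,2\}$ and two bits $z_1,z_2$, initially $1$.

The action *wait* clears each bit independently with probability $1/2$. The action *probe* pays $-(z_1-\xi)(z_2-\xi)$. It sounds an alarm if $i=1$ and $z_1=1$, or if $i=2$ and $z_1=z_2=1$. Otherwise it resets both bits to $1$. The observation is constant until the alarm. The agent then guesses $i$, receives $\xi^2/4$ if correct, and the episode ends. The dynamics do not depend on $k$. Take $R=1$, $H=16(\tau+1)\xi^{-2}$ and $\epsilon=\xi^2/32$, so that $\Lambda=O(k)$.

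A probe made after $t$ consecutive waits has conditional expected reward $-(2^{-t}-\xi)^2$. Call it *regular* if $t=\tau$. A regular probe has expected reward $0$ and sounds the alarm with probability $\xi^i$. Any other probe costs at least $\xi^2/4$ in expectation, which cancels any later prize. So every agent has return at most

$$\tfrac{\xi^2}{4}\Pr(\text{all probes are regular and the guess is correct}).\tag{8}$$

The stochastic agent makes regular probes using a counter with $\tau+1$ values. It also keeps a flag, which it raises permanently with probability $\xi^{3/2}$ at each probe. It guesses type 2 exactly when the flag is raised. Its error probability is at most $\xi^{3/2}/\xi$ for type 1 and at most $\xi^2/\xi^{3/2}$ for type 2. Both equal $\sqrt\xi\le1/16$. The expected time of its guess is at most $H/16$, so its return is at least $\frac78\cdot\frac{\xi^2}4$.

For a deterministic memory, let $\phi_j$ be the probability of guessing type 1 if the alarm follows $j$ regular probes. This sequence is eventually periodic, with preperiod plus period at most $k'$. If $\bar\phi$ is its mean over a period, the partial sums of $\phi_j-\bar\phi$ are at most $k'$ in absolute value. Summation by parts gives

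$$\Big|\sum_{j\ge1}\xi^i(1-\xi^i)^{j-1}\phi_j-\bar\phi\Big|\le k'\xi^i.$$

So the probability in (8) is at most $\frac12+k'\xi$. Coming within $\epsilon$ of the stochastic agent requires it to be at least $3/4$. Thus $k'\ge1/(4\xi)=2^{k/2-3}$. □

For the third claim, remove the bits and let each probe be free and sound the alarm with probability $\xi^i$, for any $0<\xi\le2^{-8}$. Let waiting before the alarm end the episode with reward $0$, and let a correct guess pay $1$. This POMDP has five states, and the stochastic agent needs only its flag. With $H=16\xi^{-2}$ and $\epsilon=1/8$, the same calculation gives $k'\ge\sqrt H/16$ for $k=2$. Hence $C$ cannot depend on $n,|A|,|O|$ alone.

### 5.3 Practical Considerations

The constant $C$ produced by the proof is large. Theorem 4.1 improves on [5] once $H$ exceeds roughly $C^k$, and for shorter horizons the earlier bound is smaller. Proposition 5.2 shows that an exponential constant cannot be avoided in general. Theorem 3.3 has small explicit constants and is the more useful bound when it applies.

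Both of my constructions need a finite state space and knowledge of the model. They may also randomize actions even when the original policy does not.

## 6 Conclusion

For fixed dynamics, memory size, reward bound and accuracy, $O(\log H)$ deterministic memory states match the return of stochastic memory, and some POMDPs require this many. The previous bound was of order $H\log H$. The saving comes from letting the trajectory resolve the agent's hidden choices, through its own unpredictability or through the timing of the agent's actions.

The counter examples show that the factors $C^k$ and $\Lambda$ are each necessary. They do not show that their product is, and whether a bound of the form $C^k+\mathrm{poly}(k)\,\Lambda$ holds remains open.
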